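\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\One}{\textsc{One}}
\newcommand{\All}{\textsc{All}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Breitner's dice game and the all-heads game for $p<\frac12$:\\
optimal strategies and nowhere smooth values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player rolls $n$ identical dice, sets at least one aside, and repeats with the rest. Breitner asked how to maximise the expected sum. Two coin versions have been solved when the best face has probability $p\ge\frac12$. We treat $p<\frac12$, for both coin games and for every finite die such that $1/(1-p)$ is not an algebraic integer. This includes the ordinary die. Optimal play steers the number of remaining dice to a set of targets. Counting adjacent pairs once, we prove that the targets satisfy $s_{k+m}/s_k\to\lambda_m(p)$ for some integer $m\ge1$. The constants $\lambda_m(p)>1$ are explicit and independent of the other faces; the integer $m$ is not determined. We deduce, for both coin games and every finite die, that no strategy is optimal for more than countably many $p<\frac12$, and that the limiting value $W(p)$ is not $C^\infty$ on any subinterval of $(0,\frac12)$.
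\end{abstract}

\section{Introduction}

\paragraph{A note on authorship and verification.}
This paper was written by an AI system. Its proofs use no computer calculation and have not been checked in a proof assistant.

\subsection{The games}

A \emph{die} is a random variable with finitely many real values, at least two. We call its largest value \emph{heads} and all other values \emph{tails}. Heads has probability $p$, and $q:=1-p$. A player starts with $n$ independent copies of the die. Each round consists of rolling all remaining dice and setting aside at least one of them for good. We consider three objectives.
\begin{enumerate}[(i)]
\item In the \emph{dice game} she maximises the expected sum.
\item \emph{Van Doorn's game} is the dice game with values $0$ and $1$.
\item In the \emph{all-heads game} she maximises the probability of setting aside only heads.
\end{enumerate}
Strategy \All{} sets aside every head. Strategy \One{} sets aside a single head, unless there are no tails.

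\paragraph{Relation to prior work.}
Breitner~\cite{Breitner} asked in 2015 for the optimal strategy with ordinary dice, and whether a six should ever be re-rolled. A computation by the user joriki gave an instance with $200$ dice where it should; see \cite[\S1]{vD}. Van Doorn~\cite{vD} solved game (ii) for $p\ge\frac12$. For $p<\frac12$ he obtained convergence and non-monotonicity results, and conjectured that the optimal strategy is ``infinitely complex'' (as quoted in \cite[Remark~4.12]{Pf}). He left the problem for dice open.

For the all-heads game, Pfaffelhuber~\cite{Pf} proved that \One{} is optimal for all $p\ge\frac12$. He gave a series for the limiting value $W(p)$, from which one sees that $W$ is real-analytic on $(\frac12,1)$. Below $\frac12$ he found the first-order expansion in $\frac12-p$ at fixed $n$. We study the opposite regime, in which $p<\frac12$ is fixed and $n\to\infty$.

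Under \All{}, the all-heads game is won when a geometric sample has no gaps, an event studied in~\cite{HK}. That problem is linear, whereas optimal play leads to a free boundary problem. Several of our tools are classical. Counting sign changes to obtain a decreasing integer goes back to Sturm; see~\cite{Karlin,MS}. The interpolation in Section~\ref{sec:count} is the one used for gap theorems~\cite{Levinson}. The saddle-point argument in Lemma~\ref{lem:deconv} is of the kind used in~\cite{DA}.

\subsection{The Bellman equation}

From now on $0<p<\frac12$. Let $B_n\sim\mathrm{Bin}(n,q)$ and $P(n,j):=\PP(B_n=j)$. In the all-heads game, $w_n$ is the optimal winning probability, with $w_0=1$. In the dice game, the \emph{loss} of a die is the value of heads minus the value shown, and $-w_n$ is the minimal expected total loss. In both cases define $f_n$ by
\begin{equation}\label{eq:bellman}
w_n=\sum_{j=0}^nP(n,j)M_j^n-f_n,\qquad
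M_j^n:=\max\{w_k:\min(j,n-1)\le k<n\}.
\end{equation}
Let $0=y_0<y_1<\dots<y_d$ be the possible losses and $q_i:=\PP(\text{loss}\ge y_i)$, so $q_1=q$. The best of $n$ dice has expected loss $e_n:=\sum_{i\ge1}(y_i-y_{i-1})q_i^n$.

\begin{lemma}\label{lem:bellman}
The limit $W:=\lim w_n$ exists, and $f_n\sim aq^n$ for some $a>0$. More precisely:
\begin{enumerate}[\rm(i)]
\item In the all-heads game $f_n=q^nw_{n-1}$ and $a=W$.
\item In the dice game $a=y_1$. There is $j_0$ such that, after a roll with at least $j_0$ tails, optimal play sets aside no more tails than it must. For $n>j_0$,
\[
f_n=e_n-\sum_{1\le j<j_0}P(n,j)\,\EE(\Gamma_j-M^n_j)^+,
\]
where the $\Gamma_j$ are finitely valued random variables not depending on $n$.
\item In van Doorn's game $f_n=q^n$ for all $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula in (i) is \cite[Definition~1.1]{Pf}. It gives $w_n\ge(1-q^n)w_{n-1}$. Thus $w_n/\prod_{i=1}^n(1-q^i)$ is nondecreasing and bounded, so $W$ exists and is positive.

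In the dice game $0\ge w_n\ge w_{n-1}-e_n$, so $W$ exists. As $e_n$ decreases, there is $j_0$ such that
\[
w_{j-k}-w_j\le\sum_{j-k<i\le j}e_i\le\frac kj\sum_{i\ge1}e_i<ky_1\qquad(j\ge j_0,\ 1\le k\le j).
\]
So setting aside $k$ extra tails does not pay when $j\ge j_0$. For $j<j_0$, let $\Gamma_j$ be the best payoff from setting aside all heads and at least one of the $j$ tails. This proves (ii), since $P(n,j)=O(n^jp^n)$. In (iii) we have $e_i<y_1$ for all $i$, so extra tails are never set aside.
\end{proof}

In the two coin games we put $j_0:=1$.

\subsection{Targets and main results}

\begin{definition}
An integer $s\ge0$ is a \emph{target} if $w_s>w_n$ for all $n>s$. Let $S$ be the set of targets. Put $s_0:=0$, and let $s_{k+1}$ be the least target that is at least $s_k+2$.
\end{definition}

By Lemma~\ref{lem:apriori} below, $S$ is infinite and contains $0$. Every target equals some $s_k$ or $s_k+1$. Suppose that $n$ dice show $j\ge j_0$ tails, and let $s$ be the least target with $s\ge j$. If $s<n$, it is optimal to continue with exactly $s$ dice, that is, to re-roll $s-j$ heads. So the problem is to locate the targets, and to say what to do when none is within reach.

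Put $r:=1-p/q$, so that $0<r<q$ and $p+qr=q$. For $m\ge1$, define $\lambda_m(p):=1/r$ if $q^m\le r$. If $q^m>r$, define $\lambda_m(p):=\beta^m$, where $\beta$ is the unique root in $(1/q,\infty)$ of
\begin{equation}\label{eq:beta}
\int_{\beta^{m-1}/q}^{\beta^m}\log\frac{q(\tau-1)}{p\tau}\,d\tau=0.
\end{equation}

\begin{theorem}[Optimal play]\label{thm:main}
Let $p<\frac12$. Consider the all-heads game, van Doorn's game, or the dice game with $1/q$ not an algebraic integer.
\begin{enumerate}[\rm(i)]
\item There is an integer $m\ge1$ such that $s_{k+m}/s_k\to\lambda_m(p)$. In particular, there are $\Theta(\log n)$ targets below $n$.
\item Let $0<\eps<1$ and let $n$ be large. If $n$ dice show $j$ tails and $[(1-\eps)j,n]$ contains no target, then every optimal move sets aside at most $\eps n$ dice.
\end{enumerate}
For the remaining dice with $p<\frac12$, either {\rm(i)} and {\rm(ii)} hold, or all large integers are targets.
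\end{theorem}

Since $1<1/q<2$, every rational $p<\frac12$ is covered, and so is every fair die with at least three distinct faces. For the ordinary die, $r=\frac45$ and $q^2<r$. Hence either $s_{k+1}/s_k\to\lambda_1(\frac16)\approx1.304$, or $s_{k+m}/s_k\to\frac54$ for some $m\ge2$. We do not determine $m$.

We now let $p$ vary. For a die, its values and its conditional law given tails are kept fixed. A \emph{strategy} prescribes a move for every roll of every number of dice. It is \emph{optimal} if it attains $w_n$ for all $n$.

\begin{theorem}[Dependence on $p$]\label{thm:rough}
In the all-heads game and in the dice game for any die:
\begin{enumerate}[\rm(i)]
\item No strategy is optimal for more than countably many $p\in(0,\frac12)$.
\item The function $p\mapsto W(p)$ is not $C^\infty$ on any open subinterval of $(0,\frac12)$.
\end{enumerate}
\end{theorem}

In the all-heads game, therefore, the single optimal strategy and the analytic value found above $\frac12$ have no counterpart on any interval below $\frac12$.

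\subsection{Outline}

Section~\ref{sec:deficit} encodes the game in a weight $\nu$ on $S$ and a smoothed version $H$ of $\nu$. Up to small errors, $H\ge1$ on the targets and $H\le1$ just after them. Section~\ref{sec:density} shows that $S$ has density zero. This allows us, in Section~\ref{sec:count}, to remove the errors and count sign changes. Sections~\ref{sec:growth} and~\ref{sec:limit} prove the two theorems, and Section~\ref{sec:discussion} lists open questions.

Positive constants $c,C$ may change from line to line. A sequence is \emph{negligible} if it is $O(e^{-cn})$.

\section{The deficit and its recursion}\label{sec:deficit}

Put $M_j:=\sup_{n\ge j}w_n$.

\begin{lemma}\label{lem:apriori}
The set $S$ is infinite and contains $0$, and $M_j=w_s$ for the least target $s\ge j$. Consecutive targets satisfy $s'\le C(s+1)$, and $w_n-W$ is negligible. For $1<\gamma<1/q$,
\begin{equation}\label{eq:drop}
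w_k-w_n\le Cq^n\quad(k\le n\le\gamma k),\qquad 0<M_n-W\le Cq^{\gamma n}.
\end{equation}
These bounds are locally uniform in $p\in(0,\frac12)$.
\end{lemma}

\begin{proof}
Suppose that $w_n\le W$ for all $n>s$, and put $\bar w_n:=\max_{s<k\le n}w_k$. By \eqref{eq:bellman},
\[
w_n\le\bar w_{n-1}+C\,\PP(B_n\le s)-f_n<\bar w_{n-1}
\]
for large $n$, since $p<q$. So $w_n<W$ eventually. Repeating the argument with a larger $s$, we find that $\bar w_n$ is eventually a constant less than $W$, which is absurd. Hence $w_n>W$ infinitely often. As $w_0>w_n$ for $n\ge1$, the first sentence follows.

For $k<n$, \eqref{eq:bellman} gives $w_k-w_n\le\PP(B_n>k)(w_k-w_{n-1})+f_n$. The probability is at most $q/2$ if $k$ is large and $n\le\gamma k$. Induction on $n$ gives the first bound in \eqref{eq:drop}. The second follows because $w_i\ge w_{i-1}-f_i$, and so $W\ge w_n-Cq^n$.

If $s'>s+1$ are consecutive targets, then \eqref{eq:bellman} gives $f_{s'}\le C\,\PP(B_{s'}\le s)$. For small $c$ the sequence $q^{-n}\PP(B_n\le cn)$ is negligible, so $s'\le C(s+1)$. Finally $w_n\ge w_s-Cq^s$ for $s\le n<s'$, so $w_n-W$ is negligible. We used only binomial tail bounds and $cq^n\le f_n\le Cq^n$ for large $n$, and these are locally uniform.
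\end{proof}

Define the \emph{deficit} $u_n$, together with $x_n$ and $\mu_n$, by
\[
u_n:=(M_n-w_n)/a,\qquad x_n:=(M_n-W)/a,\qquad\mu_n:=x_n-x_{n+1}.
\]
All three are nonnegative, $\mu$ has support $S$, and $u$ vanishes on $S$. If $s$ is the largest target below $n$, then \eqref{eq:bellman} reads
\begin{equation}\label{eq:deficit}
u_n=f_n/a-(Px)_n+x_n-q^n\mu_{n-1}+R_n,
\end{equation}
where
\[
R_n:=\sum_{j=s+1}^nP(n,j)\min\{u_k:\min(j,n-1)\le k<n\}.
\]
Note that $q^nu_{n-1}\le R_n\le\PP(B_n>s)\,u_{n-1}$.

Let $Q(n,\cdot)$ be the law with generating function
\begin{equation}\label{eq:Q}
\sum_jQ(n,j)z^j=(1-r+rz)^n\,\frac{1-r}{1-rz}.
\end{equation}
In words, each of $n$ individuals survives with probability $r$, and a geometric number of immigrants is added. Since $1-r=p/q$, we have $Q(n,j)=(1-r)r^jq^{-n}\PP(B_n\le j)$. Hence
\[
H_n:=q^{-n}(Px)_n=(Q\nu)_n,\qquad\text{where }\nu_j:=\frac{\mu_j}{(1-r)r^j}.
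\]

\begin{lemma}\label{lem:H}
Fix $1<\gamma<1/q$. For large $n$:
\begin{enumerate}[\rm(a)]
\item If $n\in S$, then $H_n\ge1-e^{-cn}$.
\item If $S$ meets $[n/\gamma,n-1]$, then $|H_n-1+q^{-n}u_n|\le e^{-cn}$. In particular $H_n\le1+e^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide \eqref{eq:deficit} by $q^n$. By Lemmas~\ref{lem:bellman} and~\ref{lem:apriori}, the sequences $f_n/(aq^n)-1$, $q^{-n}x_n$ and $\mu_{n-1}$ are negligible. Since $R_n\ge0$, (a) follows. In (b), $u_{n-1}\le Cq^n$ by \eqref{eq:drop}, and $\PP(B_n>s)$ is negligible.
\end{proof}

Next we show that $H_n$ depends mainly on the weights near $rn$. Put
\begin{equation}\label{eq:I}
I(s,t):=\int_{s/r}^t\log\frac{\max(1-s/\tau,\,p)}{1-r}\,d\tau.
\end{equation}
This function is homogeneous of degree one. In $t$ it decreases strictly to $0$ at $t=s/r$ and then increases strictly. The standard entropy bounds for $\PP(B_n\le j)$ give
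\begin{equation}\label{eq:LD}
\frac{1-r}{n+1}\,e^{-I(j,n)}\le Q(n,j)\le e^{-I(j,n)}.
\end{equation}

\begin{lemma}[Localisation]\label{lem:local}
Let $\eps>0$, $n'\ge1$ and $H_{n'}\le2$. Then $\nu_j\le Cn'$ for $|j-rn'|\le2$. Moreover, with constants depending on $\eps$,
\begin{align*}
\sum_{j\le rn'+2}Q(n,j)\nu_j&\le Ce^{-cn}&&\text{if }n\ge(1+\eps)n',\\
\sum_{j\ge rn'-2}Q(n,j)\nu_j&\le Ce^{-cn}&&\text{if }n\le n'/(1+\eps).
\end{align*}
\end{lemma}

\begin{proof}
The first claim follows from $Q(n',j)\nu_j\le2$ and \eqref{eq:LD}. The integrand in \eqref{eq:I} is nonincreasing in $s$. So for $j$ in either sum, and $N:=\max(n,n')$,
\[
I(j,n)-I(j,n')\ge I(rn',n)-O(\log(N+1))\ge cN-C.
\]
By \eqref{eq:LD}, $Q(n,j)\le Ce^{-cN}Q(n',j)$. Multiply by $\nu_j$ and sum.
\end{proof}

\section{The targets have density zero}\label{sec:density}

\begin{proposition}\label{prop:density}
Either $S$ has density zero, or it contains all large integers. The latter is impossible in the two coin games, and for dice with $1/q$ not an algebraic integer.
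\end{proposition}

This follows from Corollary~\ref{cor:flat} and Lemmas~\ref{lem:hadamard} and~\ref{lem:cofinite} below.

\subsection{Flat intervals}

Call an interval \emph{$\eta$-flat} if $|H_n-1|\le e^{-\eta n}$ for all its integer points $n$.

\begin{lemma}\label{lem:seed}
If $S$ has positive upper density, then for some $\delta>0$ there are arbitrarily large $N$ such that $[N,(1+\delta)N]$ is $\delta$-flat.
\end{lemma}

\begin{proof}
Fix $1<\gamma<1/q$. Call a target $N$ \emph{interior} if $S$ meets $[N/\gamma,(1-3\delta_1)N]$. In any interval $[t,\gamma t]$, the other targets lie within a factor $(1-3\delta_1)^{-1}$ of the first target there. So they have upper density $O(\delta_1)$. Fix $\delta_1$ small enough that the interior targets have upper density $4\eps>0$ and $\gamma(1+2\delta_1)<1/q$.

Let $0<\delta<\delta_1$. By a covering argument, there are arbitrarily large interior targets $N$ such that $J:=[N,(1+\delta)N]$ contains $k:=\lceil\eps\delta N\rceil$ targets. By Lemma~\ref{lem:H}, $H\le2$ on $N[1-2\delta_1,1+2\delta_1]$. Let $\nu'$ be the restriction of $\nu$ to $rN[1-2\delta_1,1+2\delta_1]$, and put $F:=1-Q\nu'$. Lemmas~\ref{lem:H} and~\ref{lem:local} give $c_1>0$, independent of $\delta$, such that $|H-Q\nu'|\le e^{-c_1N}$ on $J$ and $|F|\le e^{-c_1N}$ at the $k$ targets. Also $\sum_j\nu'_j\le CN^2$.

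Taking the $k$-th difference in $n$ multiplies \eqref{eq:Q} by $r^k(z-1)^k$. On $z=e^{i\theta}$ the result has modulus at most $|\theta|^ke^{-cn\theta^2}$. Hence $|\Delta^kF|\le CN^2(Ck/N)^{k/2}$ on $J$.

Now interpolate $F$ at the $k$ targets, and put $L:=\delta N$. The absolute values of the Lagrange basis polynomials sum to at most $(2L)^{k-1}/(k-1)!\le e^{2L}$ on $J$. A $k$-th divided difference at integer nodes is an average of values of $\Delta^kF/k!$, so the interpolation error is at most $e^L\max_J|\Delta^kF|$. Therefore
\[
\max_J|F|\le e^{2\delta N}\bigl(e^{-c_1N}+CN^2(Ck/N)^{k/2}\bigr).
\]
If $\delta$ is small, this is at most $e^{-3\delta N}$ for large $N$, and $J$ is $\delta$-flat.
\end{proof}

We will show that flat intervals widen as one passes to smaller scales. This needs a deconvolution.

\begin{lemma}\label{lem:deconv}
There are $\alpha,c>0$ with the following property. Let $A$ be a large integer, $|B/A-1|\le\alpha$ and $|b-(1-r)|\le\alpha$. Then the law with generating function $z^A\bigl(\frac{1-b}{1-bz}\bigr)^B$ equals $\sum_ng_nQ(n,\cdot)$ for real $g_n$ with $\sum_n|g_n|\le1+e^{-cA}$.
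\end{lemma}

\begin{proof}
Put $z:=(\omega-1+r)/r$ and
\[
\varphi(\omega):=z\Bigl(\frac{1-b}{1-bz}\Bigr)^{B/A},\qquad
\sum_ng_n\omega^n:=\varphi(\omega)^A\,\frac{1-rz}{1-r}.
\]
These functions are holomorphic near the closed unit disc. By \eqref{eq:Q} the required identity holds, and $\sum g_n=1$.

When $B=A$ and $b=1-r$, $\varphi$ is a real M\"obius map with $\varphi(1)=1$ and
\[
\varphi(-1)=-\frac{1-(1-r)^2}{1+(1-r)^2}\in(-1,0).
\]
It maps the unit circle to a smaller circle, internally tangent at $1$. By continuity,
\[
|\varphi(\varrho e^{i\theta})|\le\varphi(\varrho)e^{-c\theta^2}\qquad(|\theta|\le\pi)
\]
for all $\varrho$ near $1$, if $\alpha$ is small. In particular, the derivative of $\varrho\varphi'(\varrho)/\varphi(\varrho)$ is bounded below by a positive constant there.

If $n/A$ is in a small fixed neighbourhood of $\varphi'(1)$, we can therefore solve $\varrho\varphi'(\varrho)/\varphi(\varrho)=n/A$. Laplace's method for Cauchy's integral on $|\omega|=\varrho$ then gives $g_n>0$, uniformly for large $A$. For the other $n$, use $|g_n|\le C\varphi(\varrho)^A\varrho^{-n}$ with a fixed $\varrho$ slightly above or below $1$. These terms have exponentially small sum.
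\end{proof}

\begin{lemma}[Spreading]\label{lem:spread}
For every $\delta\in(0,1)$ there are $\delta',\eta'>0$ with the following property. Let $\eta>0$, $K\ge K_0(\delta,\eta)$ and $N\ge N^*(\delta,\eta,K)$. If $r^{-K}N[1-\delta,1]$ is $\eta$-flat, then $N[1-\delta',1+\delta']$ is $\eta'$-flat.
\end{lemma}

\begin{proof}
We may assume $(1+\delta)/(1-\delta)<1/q$. Put $N_k:=r^{-k}N$ and $J_k(i):=N_k[1-i\delta/5,1+i\delta/5]$. We will choose a small $h\le\delta/10$, then $K$, and then $N$. The constants $c$ below do not depend on $h$, $\eta$ or $K$.

\emph{Step 1 (truncation).}
Suppose that $H\le2$ on an interval $N_{k+1}[t,t']$, and that $H\ge\frac12$ somewhere in its middle half. For large $N$, Lemma~\ref{lem:local} then gives a target in $N_k[t,t']$. These two conditions hold inside the flat interval. By Lemma~\ref{lem:H}, they also hold inside any interval in which the targets are $o(N)$-dense. By downward induction, the targets are $o(N)$-dense in $N_k[1-\delta,1]$ for $0\le k<K$. Consequently
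\begin{equation}\label{eq:cap}
H\le1+e^{-cN}\quad\text{on }J_k(4)\qquad(0\le k<K).
\end{equation}
For $-1\le k\le K-2$, let $\nu^k$ be the restriction of $\nu$ to $J_k(3)$. Let $\nu^{K-1}$ be its restriction to $J_{K-1}(3)\cap[0,(1-h^2)N_{K-1}]$. By Lemma~\ref{lem:local}, all these sequences are bounded by $CN_K$. If $K$ is large in terms of $h$ and $\eta$, then
\begin{align}
Q\nu^k&\le1+e^{-cN}&&\text{everywhere}&&(-1\le k<K),\label{eq:t1}\\
Q\nu^{k-1}&\ge1-e^{-cN}&&\text{on }S\cap J_k(2)&&(0\le k<K),\label{eq:t2}\\
Q\nu^{K-1}&\ge1-e^{-cN}&&\text{on }J_K(2)\cap[0,(1-2h^2)N_K].\label{eq:t3}
\end{align}
Indeed, \eqref{eq:t1} follows from $Q\nu^k\le H$ on $J_{k+1}(4)$ (on the flat interval if $k=K-1$), and from \eqref{eq:LD} elsewhere. The other two bounds follow from Lemma~\ref{lem:local}, together with Lemma~\ref{lem:H}(a) or flatness. Errors that depend on $h$ or $\eta$ have the form $e^{-c(h,\eta)N_K}$, which is at most $e^{-N}$ for large $K$.

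\emph{Step 2 (a monotone quantity).}
Let $Z$ have the gamma law with shape $\kappa(1-h)N$ and rate $\kappa N$. Given $Z$, let $X_K$ be Poisson with mean $ZN_K$. Let $X_K,X_{K-1},\dots,X_{-1}$ be a Markov chain with kernel $Q$.

Write $X_k=Y_k+V_k$, where $Y_k$ counts the survivors among the original individuals and $V_k$ counts the immigrants present. Given $Z$, $Y_k$ is Poisson with mean $ZN_k$. The process $V$ is independent of $Y$, and
\[
\EE z^{V_k}=\prod_{i=1}^{K-k}\Bigl(1+\frac{r^i(1-z)}{1-r}\Bigr)^{-1}.
\]
So the $V_k$ have uniformly exponential tails, and $\PP(V_k=0)\ge c$.

Given $(Y_{k-1},V_k,V_{k-1})$, the variable $X_k$ has the law in Lemma~\ref{lem:deconv} with
\[
A=Y_{k-1}+V_k,\qquad B=Y_{k-1}+\kappa(1-h)N,\qquad b=\frac{1-r}{1+\kappa r^k}.
\]
This is the usual gamma--Poisson conjugacy. Fix $\kappa=\kappa(p)$ so small that the lemma applies whenever $Y_{k-1}\ge rN/2$ and $V_k\le\kappa N$. Outside an event of probability $e^{-cN}$, these inequalities hold and $X_k\in J_k(2)$. Since $\nu^k$ is supported on $S$, \eqref{eq:t2} gives
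\[
\EE\nu^k(X_k)\le\EE\bigl[\nu^k(X_k)\,\nu^{k-1}(X_{k-1})\bigr]+e^{-cN}.
\]
Now condition on $(Y_{k-1},V_k,V_{k-1})$. By Lemma~\ref{lem:deconv} and \eqref{eq:t1}, the expectation on the right is at most $\EE\nu^{k-1}(X_{k-1})+e^{-cN}$. Summing over $0\le k<K$, we obtain
\begin{equation}\label{eq:mono}
\EE(Q\nu^{K-1})(X_K)\le\EE(Q\nu^{-1})(X_0)+e^{-cN}.
\end{equation}

\emph{Step 3 (comparison of tails).}
By \eqref{eq:t1}, $F:=1+e^{-cN}-Q\nu^{-1}$ is nonnegative. By \eqref{eq:t3}, \eqref{eq:mono} and the Chernoff bound for $Z$,
\[
\EE F(X_0)\le\PP(Z>1-3h^2)+e^{-cN}\le e^{-N(\kappa h^2/2+O(h^3))}+e^{-cN}.
\]
On the other hand, $Y_0$ is negative binomial with mean $(1-h)N$ and variance $(1-h)N(1+1/\kappa)$. For $|n-N|\le h^2N$, Stirling's formula gives
\[
\PP(X_0=n)\ge c\,\PP(Y_0=n)\ge\exp\Bigl(-N\Bigl(\frac{\kappa h^2}{2(1+\kappa)}+O(h^3)\Bigr)\Bigr).
\]
For small $h$ it follows that $F(n)\le\EE F(X_0)/\PP(X_0=n)$ is exponentially small, at a rate independent of $K$ and $\eta$. Since $Q\nu^{-1}\le H$, this and \eqref{eq:cap} prove the lemma with $\delta'=h^2$.
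\end{proof}

\begin{corollary}\label{cor:flat}
If $S$ has positive upper density, then $H_n-1$ is negligible.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:seed}, there are $\delta,\eta>0$ and arbitrarily large $B$ such that $[(1-\delta)B,B]$ is $\eta$-flat. Take $\delta'$ from Lemma~\ref{lem:spread}, and choose $0<\delta_1<\delta$ with $(1-\delta_1)(1+\delta')>1$. Decrease $\eta$ below the two values of $\eta'$ belonging to $\delta$ and $\delta_1$, and then fix a large $K$.

Suppose that $[A,B]$ is $\eta$-flat, with $A\le(1-\delta)B$ and $A$ large. Apply the lemma with $\delta$ at the point $B$, and with $\delta_1$ at every point of $[A/(1-\delta_1),B]$. It shows that $r^K[A/(1-\delta_1),(1+\delta')B]$ is $\eta$-flat.

Iterate this step. The left endpoint decreases by a fixed factor, and the ratio of the endpoints increases by a fixed factor. After a bounded number of steps, successive intervals overlap. So $[n_0,cB]$ is $\eta$-flat, with $n_0$ and $c$ independent of the initial $B$. Let $B\to\infty$.
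\end{proof}

\subsection{Singularities}

The \emph{rate} of a sequence $b$ is $\limsup|b_n|^{1/n}$. The function $\hat b(\zeta):=\sum_nb_n\zeta^{-n-1}$ is holomorphic where $|\zeta|$ exceeds the rate, and
\[
\widehat{Pb}(\zeta)=q^{-1}\,\hat b\bigl((\zeta-p)/q\bigr).
\]
We use two classical theorems~\cite{Titchmarsh}.
\begin{itemize}
\item \emph{Pringsheim:} if $b\ge0$ has rate $\rho>0$, then $\hat b$ is singular at $\rho$.
\item \emph{Hadamard:} let $b,b'$ have rates at most $\rho,\rho'$. Every singular point of $\widehat{bb'}$ of modulus $\rho\rho'$ is the product of singular points of $\hat b$ and $\hat b'$ of moduli $\rho$ and $\rho'$.
\end{itemize}

\begin{lemma}\label{lem:hadamard}
If $H_n-1$ is negligible, then all large integers are targets.
\end{lemma}

\begin{proof}
Suppose that infinitely many integers are not targets. Put
\[
b_n:=x_n-r^n,\qquad d_n:=b_n-b_{n+1}=\mu_n-(1-r)r^n,\qquad g_n:=b_n-u_n.
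\]
By Lemma~\ref{lem:local}, $\nu_j=O(j)$ and the ratio of consecutive targets tends to $1$. So $b$ and $d$ have rate exactly $r$. Let $\sigma$ be the maximum of $r$ and the rate of $u$. By Lemma~\ref{lem:H}(b), $\sigma<q$.

Since $u_n\mu_n=0$, we have $u_nd_n=-(1-r)r^nu_n$. Hence
\[
\sum_{i\ge n}g_id_i=\tfrac12b_n^2+\sum_{i\ge n}\bigl(\tfrac12d_i^2+(1-r)r^iu_i\bigr).
\]
The right side is nonnegative and has rate $r\sigma<1$. By Pringsheim's theorem, $\widehat{gd}$ is singular at $r\sigma$. By Hadamard's theorem, there is $\theta\in(-\pi,\pi]$ such that $\hat d$, and hence $\hat b$, is singular at $re^{i\theta}$, while $\hat g$ is singular at $\sigma e^{-i\theta}$. The sequence $(Pb)_n=q^n(H_n-1)$ has rate less than $q$. So $\hat b$ is regular at $r$, and $\theta\ne0$.

By \eqref{eq:deficit},
\[
g_n-(Pb)_n=q^n-f_n/a-r^n+q^n\mu_{n-1}-R_n.
\]
The largest target below $n$ is $n-o(n)$, so $R$ has rate at most $q\sigma$. In the all-heads game, $f_n/a=q^n(1+x_{n-1}-u_{n-1})$. For dice, $M_j^n=M_j$ when $j<j_0$ and $n$ is large, so $f_n$ is eventually $e_n$ plus $p^n$ times a polynomial in $n$. In both cases $\hat g-\widehat{Pb}$ extends meromorphically to $|\zeta|>q\sigma$, with only positive real poles.

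It follows that the singular point $\sigma e^{-i\theta}$ of $\hat g$ lies in the disc $|\zeta-p|\le qr$, outside which $\widehat{Pb}$ is holomorphic. This excludes $\theta=\pi$. Likewise, the non-real singular point $p+qre^{i\theta}$ of $\widehat{Pb}$ lies in the disc $|\zeta|\le\sigma$. Thus
\[
\sigma^2-2p\sigma\cos\theta+p^2\le q^2r^2,\qquad p^2+2pqr\cos\theta+q^2r^2\le\sigma^2.
\]
Adding these gives $p\le(\sigma-qr)\cos\theta$. But $0<\sigma-qr<q-qr=p$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cofinite}
In the two coin games, and for dice with $1/q$ not an algebraic integer, infinitely many integers are not targets.
\end{lemma}

\begin{proof}
Otherwise $u_n=R_n=0$ for large $n$, and \eqref{eq:deficit} gives
\begin{equation}\label{eq:func}
q^{-1}\hat x\bigl((\zeta-p)/q\bigr)=\hat x(\zeta)+L(\zeta)\,q^{-1}\hat x(\zeta/q)+\Omega(\zeta).
\end{equation}
Here $L=1$ in the all-heads game and $L(\zeta)=1-q/\zeta$ for dice. The function $\Omega$ is rational. Apart from $0$ and $p$, its poles are the $q_i$, and these are simple with positive residues. In the coin games its only nonzero pole is $q$.

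With $\zeta=p+q\xi$, equation \eqref{eq:func} expresses $\hat x(\xi)$ through $\hat x(p+q\xi)$ and $\hat x(\xi+p/q)$. For $t\le q$, this continues $\hat x$ meromorphically from $\operatorname{Re}\xi>t$ to $\operatorname{Re}\xi>t-p^2$. Hence $\hat x$ is rational. By \eqref{eq:drop}, its poles have modulus less than $q$.

A rightmost non-real pole would contradict \eqref{eq:func}. So would a largest positive multiple pole, or a leftmost negative pole. Thus all nonzero poles are positive and simple. Let $\rho(\zeta)$ and $\omega(\zeta)$ be the residues of $\hat x$ and $\Omega$ at $\zeta$. Then
\begin{equation}\label{eq:res}
\rho\bigl((\zeta-p)/q\bigr)=\rho(\zeta)+L(\zeta)\rho(\zeta/q)+\omega(\zeta)\qquad(0<\zeta\ne p),
\end{equation}
with $\omega(\zeta)\ge0$. Taking $\zeta=q$ gives $\rho(r)=1$.

\emph{Dice.} Put $t:=1/q$. If $0<\zeta\ne p$ and $\rho(\zeta)>0$, then $L(\zeta)<0$. By \eqref{eq:res}, $\rho$ is then positive at $t\zeta$ or at $(\zeta-p)/q=t\zeta-t+1$. Starting at $r=2-t$, we get an orbit of these two maps which either repeats a value or reaches $p$, and then $0$. Its $k$-th point is an integer polynomial in $t$ with leading term $-t^{k+1}$. In both cases $t$ is an algebraic integer.

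\emph{Coins.} Let $\xi$ be the least positive pole. Equation \eqref{eq:res} would fail at $\zeta=q\xi$ unless $q\xi=p$. So $\xi=p/q$.

In the all-heads game, downward induction in \eqref{eq:res} shows that $\rho\ge0$ on $(0,\infty)$. Taking $\zeta=\xi$ then gives a pole at $p^2/q^2<\xi$, a contradiction.

In van Doorn's game, \eqref{eq:func} at $\zeta=p$ shows that $0$ is a simple pole, with $\rho(0)=L(p)\rho(\xi)\ne0$. So $x_n=\sum_\zeta\rho(\zeta)\zeta^n$ for all $n\ge0$, where $0^0=1$. By \eqref{eq:deficit}, for $n\ge2$ the sequence $u_n-R_n$ is a linear combination of exponentials with positive bases. It vanishes for large $n$, so this combination is zero. For $n=1$ only the contribution of $0^0$ to $\mu_0$ remains, and $u_1=-q\rho(0)\ne0$. Hence $u_n=R_n\ge q^nu_{n-1}>0$ for all $n\ge2$, a contradiction.
\end{proof}

\section{Counting the targets}\label{sec:count}

In this section and the next, we assume that $S$ has density zero. Put $S^*:=\{s_k:k\ge0\}$. For $U\subset S^*$, let $\nu^U$ be the restriction of $\nu$ to $U\cup(U+1)$.

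The kernel $Q$ is the product of a binomial kernel and a one-sided geometric kernel, and both are totally nonnegative. Hence, for a bounded sequence $\phi$, $Q\phi$ has at most as many sign changes as $\phi$ \cite[Chapter~5]{Karlin}.

\begin{lemma}\label{lem:count}
For every $\eps\in(0,r)$ there is $n_0$ with the following property. Let $T,U\subset S^*$ be finite, with $\min T\ge n_0$. If $H_n-(Q\nu^U)_n\le e^{-\eps n}$ for all $n\in T$, then
\[
|T|\le|U|\qquad\text{and}\qquad|T|\le1+|\{s\in U:s\ge(r-\eps)\min T\}|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (interpolation).}
The set $\Lambda:=\{s_k,s_k+1:k\ge1\}$ has density zero. So $\Pi(z):=\prod_{\lambda\in\Lambda}(1-z^2/\lambda^2)$ is entire of exponential type zero. Moreover $|\Pi'(\lambda)|\ge e^{-o(\lambda)}$ on $\Lambda$. Indeed, the $k=o(\lambda)$ factors with $\lambda\ne\lambda'\le2\lambda$ contribute at least $k!/(4\lambda)^k$, and those with $\lambda'>2\lambda$ contribute $e^{-o(\lambda)}$.

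Fix a small $\eps'>0$. The function
\[
\Theta(z):=\sum_{\lambda\in\Lambda}\pm e^{-\eps'\lambda/2}\frac{\Pi(z)}{\Pi'(\lambda)(z-\lambda)},
\]
with sign $+$ on $S^*$ and $-$ on $S^*+1$, also has type zero. By its Borel integral representation, $\Theta(n)e^{-\eps'n/2}=\int\omega^n\,d\varsigma(\omega)$, where the complex measure $\varsigma$ lives in an arbitrarily small neighbourhood of $e^{-\eps'/2}$. There $z:=(\omega-1+r)/r$ satisfies $|z|<1$. Put
\[
\chi_j:=\operatorname{Re}\int z^j\,\frac{1-rz}{1-r}\,d\varsigma(\omega).
\]
Then $\chi_j\to0$, and by \eqref{eq:Q}, $(Q\chi)_n=\pm e^{-\eps'n}$ on $\Lambda$. Replace the finitely many $\chi_j$ with $|\chi_j|\ge1$ by $0$. This changes $(Q\chi)_n$ by $O(n^C(1-r)^n)$.

\emph{Step 2 (sign changes).}
Put $\phi:=\nu^U-1+\chi$. If $\eps'$ is small and $n_0$ is large, Lemma~\ref{lem:H} shows that $Q\phi$ is positive on $T$ and negative on $T+1$. So $Q\phi$ has at least $2|T|-1$ sign changes. Since $\phi<0$ outside $U\cup(U+1)$, the sequence $\phi$ has at most $2|U|$. Hence $|T|\le|U|$.

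Now add $2$ to $\phi_j$ for all $j\le(r-\eps)\min T+1$. By \eqref{eq:LD}, the signs of $Q\phi$ on $T$ and $T+1$ are unchanged, provided $\eps'$ was chosen small enough. The new sequence has at most $2|\{s\in U:s\ge(r-\eps)\min T\}|+1$ sign changes. This gives the second bound.
\end{proof}

\begin{corollary}\label{cor:finite}
The number of targets in $[n,2n]$ is bounded.
\end{corollary}

\begin{proof}
Fix $1<\gamma<1/q$ and $1/\gamma<\theta<1$. Take $T:=S^*\cap[n_0,n]$ and $U:=S^*\cap[0,\theta n]$. By \eqref{eq:drop}, on $T$ we have
\[
H-Q\nu^U\le q^{-n}x_{\lceil\theta n\rceil}\le Cq^{(\gamma\theta-1)n}.
\]
Lemma~\ref{lem:count} gives $|S^*\cap(\theta n,n]|\le n_0$ for large $n$.
\end{proof}

Call $n$ an \emph{$\eps$-cut} if $H_n\le2$ and $[n/(1+\eps),(1+\eps)n]$ contains no target.

\begin{corollary}\label{cor:m}
There is $m\ge1$ such that, for every $\eps>0$, all large $\eps$-cuts $n$ satisfy $|S^*\cap(rn,n]|=m$.
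\end{corollary}

\begin{proof}
Let $n<n'$ be large $\eps$-cuts. By Lemma~\ref{lem:local}, we may apply Lemma~\ref{lem:count} to $T=S^*\cap(n,n']$ and $U=S^*\cap(rn,rn']$. Hence $|S^*\cap(rn',n']|\le|S^*\cap(rn,n]|$, and the count is eventually constant along $\eps$-cuts.

Fix $1<\gamma<1/q$. For small $\eps$, Lemma~\ref{lem:H}(b) and Corollary~\ref{cor:finite} give an $\eps$-cut in $(s_k,\gamma s_k)$ for all large $k$. As $r\gamma<1$, the constant is at least $1$. It does not depend on $\eps$, because the sets of cuts are nested.
\end{proof}

\section{The growth of the targets}\label{sec:growth}

\subsection{A recursion in the limit}

Put $N:=s_k$. By Lemma~\ref{lem:apriori} and Corollary~\ref{cor:finite}, every sequence $k\to\infty$ has a subsequence along which
\[
t_l:=\lim\frac{s_{k+l}}N\in(0,\infty),\qquad
\xi_l:=\lim\frac1N\log(\nu_{s_{k+l}}+\nu_{s_{k+l}+1})\in[-\infty,\infty)
\]
exist for all $l\in\mathbb Z$. We call $(t_l)$ a \emph{limit sequence}. It is nondecreasing and locally finite in $(0,\infty)$. Put
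\[
G_l(t):=\xi_l-I(t_l,t),\qquad G:=\sup_lG_l.
\]
If $\xi_l$ is finite, $G_l$ increases strictly up to $t_l/r$ and then decreases strictly.

Let $n/N\to t$. By \eqref{eq:LD}, the $l$-th pair contributes $e^{N(G_l(t)+o(1))}$ to $H_n$. For small $c$, the indices $j\le cn$ and $j\ge n$ contribute at most $q^{-n}(x_0\PP(B_n\le cn)+x_n)$, which is negligible. So locally only finitely many $l$ matter. Thus $H_n$ is exponentially small if $G(t)<0$, and exponentially large if $G(t)>0$. Lemma~\ref{lem:H} now gives
\begin{equation}\label{eq:Gcap}
G\le0\quad\text{on }[t_l,t_l/q].
\end{equation}

Suppose that $t_l<t_{l+1}$, and put $t_l':=\min(t_{l+1},t_l/q)$. If $t\in(t_l,t'_l)$, then $n$ is an $\eps$-cut for some fixed $\eps>0$. Corollary~\ref{cor:m} gives
\begin{equation}\label{eq:shift}
t_{l-m}\le rt_l,\qquad t_{l+1-m}\ge rt'_l.
\end{equation}
So no $G_i$ has its maximum in $(t_l,t'_l)$. With \eqref{eq:Gcap}, this shows
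\begin{equation}\label{eq:Gneg}
G<0\quad\text{on }(t_l,t'_l).
\end{equation}

Define $\Phi(s,t):=rt$ for $t\le s/q$. For $t>s/q$, let $\Phi(s,t)$ be the solution $v$ of $I(v,s/q)=I(v,t)$. By \eqref{eq:I}, this solution is unique and lies in $(rs/q,rt)$. The function $\Phi$ is continuous and homogeneous of degree one. It is strictly increasing in $t$ and nondecreasing in $s$, strictly so for $s\le qt$. For $\beta>1/q$, equation \eqref{eq:beta} says that $\Phi(\beta^{m-1},\beta^m)=1$. The left side increases from $rq^{-m}$ to $\infty$, which justifies the definition of $\lambda_m$.

\begin{proposition}\label{prop:rec}
Every limit sequence satisfies $t_{l+1-m}=\Phi(t_l,t_{l+1})$ for all $l$. If $t_{l+1}>t_l/q$, then $G>0$ on $(t_l/q,t_{l+1})$.
\end{proposition}

\begin{proof}
\emph{Step 1: if $t_{l+1}>t_l/q$, then $G(t_l/q)=0$.}
Otherwise, by \eqref{eq:Gcap} and \eqref{eq:Gneg}, $G<0$ on $(t_l,t^*]$ for some $t^*\in(t_l/q,t_{l+1})$. Choose $t_*\in(t_l,qt^*)$, and put $n_*:=\lceil t_*N\rceil$ and $n^*:=\lfloor t^*N\rfloor$. On $[n_*,n^*]$ we have $H\le e^{-cN}$, so $u_n\ge q^n/2$ there by \eqref{eq:deficit}.

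The sequence $Px$ is nonincreasing. So for $n^*<n\le s_{k+l+1}$, \eqref{eq:deficit} gives
\[
u_n\ge\PP(B_n\ge n_*)\min_{n_*\le i<n}u_i-q^{n^*}e^{-cN}.
\]
Here $\PP(B_n\ge n_*)\ge1-e^{-cN}$. By induction $u_n\ge q^{n^*}/4$ throughout this range. This contradicts $u_{s_{k+l+1}}=0$.

\emph{Step 2.}
Let $t_l<t:=t_{l+1}=\dots=t_{l'}<t_{l'+1}$. By \eqref{eq:shift} for $l$ and $l'$, the indices $i$ with $rt_l<t_i\le rt$ are exactly $l+1-m,\dots,l'-m$. By \eqref{eq:Gcap} and the shape of $G_i$, every $i$ with $G_i(t)=0$ is among them.

Apply Lemma~\ref{lem:count}, with small $\eps$, to
\[
T=\{s_{k+l+1},\dots,s_{k+l'}\},\qquad U=\{s_{k+i}:G_i(t)=0\}.
\]
Its first bound shows that $G_i(t)=0$ for all $i\in\{l+1-m,\dots,l'-m\}$. Its second bound shows that $t_i=rt=\Phi(t,t)$ for all of these, except possibly $i=l+1-m$.

It remains to treat $i=l+1-m$. If $t\le t_l/q$, then $t_i=rt$ by \eqref{eq:shift}. Otherwise Step~1 gives $i'$ with $G_{i'}(t_l/q)=0$. Since $G_{i'}\le0$ on $[t_l,t_l/q]$ and at $t$, we have $rt_l/q\le t_{i'}<rt$. Hence $i'=i$. Thus $G_i$ vanishes at $t_l/q$ and at $t$, and is positive between them. Both claims follow.
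\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:density}, it suffices to prove (i) and (ii) when $S$ has density zero.

\emph{Part (i).}
Let $\beta:=\limsup s_{k+1}/s_k$. Suppose first that $\beta\le1/q$. By Proposition~\ref{prop:rec}, $t_l=t_{l-m}/r$ in every limit sequence. Hence $s_{k+m}/s_k\to1/r$, and $q^m\le r$.

Now let $\beta>1/q$. Take a limit sequence in which one of the ratios $\beta_l:=t_l/t_{l-1}\le\beta$ equals $\beta$. If $\beta_{l-m}=\beta$, then
\[
\Phi(t_{l-1},t_l)=t_{l-m}=\beta t_{l-m-1}=\Phi(\beta t_{l-2},\beta t_{l-1}).
\]
Strict monotonicity in the second variable gives $\beta_l=\beta$. Since $\beta>1/q$, strict monotonicity in the first then gives $\beta_{l-1}=\beta$. Iterating, we find $m$ consecutive ratios equal to $\beta$. Hence $\Phi(\beta^{m-1},\beta^m)=1$, so $q^m>r$ and $\beta^m=\lambda_m(p)$.

In an arbitrary limit sequence,
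\[
t_{l-m}=\Phi(t_{l-1},t_l)\le\Phi(\beta^{m-1}t_{l-m},\beta^mt_{l-m})=t_{l-m}.
\]
Equality forces $t_l=\beta^mt_{l-m}$. So $s_{k+m}/s_k\to\lambda_m(p)$.

\emph{Part (ii).}
By Lemma~\ref{lem:apriori}, $j$ is large when $n$ is. Suppose that an optimal move leaves $n_1<(1-\eps)n$ dice. Then $n_1\ge j$, there is no target within $\eps n_1$ of $n_1$, and
\begin{equation}\label{eq:locmax}
u_i\ge u_{n_1}\qquad(n_1\le i\le(1+\eps)n_1).
\end{equation}
If this happens for arbitrarily large $n$, choose a limit sequence with $n_1/N\to t\in(t_0,t_1)$.

If $t<t_0/q$, then \eqref{eq:Gneg} and Lemma~\ref{lem:H}(b) give $u_i\sim q^i$ for $i=n_1,n_1+1$. This contradicts \eqref{eq:locmax}.

If $t\ge t_0/q$, let $i/N$ tend to a point slightly above $t$. Then $H_i\to\infty$ by Proposition~\ref{prop:rec}, while $R_i\le u_{i-1}\le u_{n_1}+Cq^i$ by \eqref{eq:drop}. So \eqref{eq:deficit} gives $u_i\le u_{n_1}+q^i(C-H_i)<u_{n_1}$, again contradicting \eqref{eq:locmax}.\qed

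\section{The limit \texorpdfstring{$W(p)$}{W(p)}}\label{sec:limit}

The value of a fixed strategy from $n$ dice is a polynomial in $p$ of degree at most $n^2$, bounded by $C(n+1)$ on $[0,1]$. For each $n$ there are finitely many such polynomials. Call $p$ \emph{generic} if it is transcendental and no two distinct value polynomials agree at $p$. All but countably many $p$ are generic.

\begin{lemma}\label{lem:rigid}
On the generic $p\in(0,\frac12)$, the function $\beta(p):=\lim s_k^{1/k}$ takes each value at most countably often.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:main}, for some $m$ either $\beta^m=1/r$ or \eqref{eq:beta} holds. Fix $\beta>1$ and $m$. The first equation has at most one solution $p$. The integral in \eqref{eq:beta} is real-analytic in $p$ and tends to $\infty$ as $p\to0$, so it has countably many zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}(i)]
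Suppose that one strategy is optimal at two generic points. For large $j$, consider its move when $j$ tails appear among very many dice. It shows that $M_j$ is given by the same value polynomial at both points. Now $j\in S$ if and only if $M_j\ne M_{j+1}$. So the two target sets agree eventually, and the two values of $\beta$ agree. Apply Lemma~\ref{lem:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}(ii)]
Let $J\subset(0,\frac12)$ be a compact interval of positive length. All constants, including $j_0$, are uniform on $J$. By Lemma~\ref{lem:apriori}, $M_j=\max_{j\le n\le C(j+1)}w_n$ is a maximum of finitely many value polynomials. By Markov's inequality for polynomials, their derivatives of any fixed order are $O(j^C)$.

If every $M_j$ with $j\ge j_0$ were a polynomial on $J$, then $S\cap[j_0,\infty)$ would be the same for all but countably many $p\in J$. This contradicts Lemma~\ref{lem:rigid}. So there is a least $k\ge1$ such that some $M_{j_1}^{(k)}$, with $j_1\ge j_0$, jumps at an interior point $p_1$ of $J$. We show that $W^{(k)}$ inherits this jump.

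\emph{Step 1 (derivatives up to order $k$).}
At a breakpoint of a maximum of polynomials, the first derivative that jumps does so upwards. So for $j\ge j_0$ all jumps of $M_j^{(k)}$ are positive, and its total variation is $O(j^C)$. Comparison with a difference quotient gives, for small $t>0$,
\[
\|g'\|_{L^1(J)}\le C\bigl(t^{-1}\|g\|_{L^1(J)}+t\operatorname{Var}g'\bigr).
\]
The functions $D_j:=M_j-M_{j+1}$ are uniformly negligible in $j$. Applying the inequality $k$ times, we see that $\|D_j^{(i)}\|_{L^1(J)}$ is negligible for each $i\le k$. Hence $M_j^{(k)}$ converges, in $L^1(J)$ and almost everywhere, to the distributional derivative $W^{(k)}$.

\emph{Step 2 (the derivative of order $k+1$).}
Fix a generic $p\in J$ and large consecutive targets $s<s'$. Read \eqref{eq:bellman} as a chain which, in state $n$, pays $f_n$, draws $j=\min(B_n,n-1)$, and moves to a maximiser in $[j,n-1]$. Start at $s'$, and stop at the first draw $j\le s$. Near $p$ this gives
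\[
M_{s'}=\sum_{j\le s}h_jM_j-F.
\]
The stopping probabilities $h_j$ and the expected cost $F$ are polynomials of degree $O(s^2)$, and $\sum h_j=1$.

By the formulas of Lemma~\ref{lem:bellman}, the polynomial $F$ is $O(e^{-cs})$ on all of $J$. So is $h_0+\dots+h_j\le\sum_{n>s}\PP(B_n\le j)$ for $j\le s/4$. By Markov's inequality, the same holds for their derivatives of any fixed order. The derivatives of the other partial sums are $O(s^C)$. Leibniz's rule and summation by parts now give
\[
|M_{s'}^{(k+1)}|\le\max_{j\le s}|M_j^{(k+1)}|+Ce^{-cs}+Cs^C\sum_{s/4<j<s}\ \sum_{i\le k}|D_j^{(i)}|.
\]
By Step~1, the last two terms are summable over all large integers $s$ in $L^1(J)$. So there is $\Psi\in L^1(J)$ with $\sup_j|M_j^{(k+1)}|\le\Psi$ almost everywhere.

\emph{Step 3 (the jump persists).}
Let $A_-$ and $A_+$ be the polynomials that give $M_{j_1}$ just left and just right of $p_1$. Put $\Delta:=(A_+-A_-)^{(k)}(p_1)>0$. Choose $n_1>4j_1$ so large that $M^n_{j_1}=M_{j_1}$ on $J$ for $n\ge n_1$, and
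\[
\sum_{n\ge n_1}\bigl(q^n+\PP(B_n<n/4)\bigr)\le\tfrac12\quad\text{on }J.
\]
For $j\ge n_1$, choose an initial number of dice and a strategy that attain $M_j$ just left of $p_1$. Let $h(p)$ be the probability, under this strategy, that some roll of at least $n_1$ dice shows exactly $j_1$ tails. In the all-heads game, play stops when it is lost. With probability at least $\frac12$, play visits $[n_1,4n_1]$. Hence $h(p_1)\ge h_*>0$, with $h_*$ independent of $j$.

At the first such roll, switch to the continuation with value $A_+$. This adds $h\,(A_+-A_-)$ to the value polynomial, and the result is at most $M_j$. Therefore $M_j^{(k)}$ jumps by at least $h_*\Delta$ at $p_1$.

\emph{Conclusion.}
All other jumps of $M_j^{(k)}$ are positive too. Letting $j\to\infty$, we get for almost all $p'<p_1<p''$
\[
W^{(k)}(p'')-W^{(k)}(p')\ge h_*\Delta-\int_{p'}^{p''}\Psi.
\]
So $W$ is not $C^k$ near $p_1$.
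\end{proof}

\section{Discussion}\label{sec:discussion}

Under the hypotheses of Theorem~\ref{thm:main}, the lower faces of the die and the choice of objective affect the growth rate of the targets only through the integer $m$. Three questions remain open here.

\emph{(a) The value of $m$.} We expect $m=1$ for the ordinary die. We have not proved this, and we do not know whether some loaded die has $m\ge2$.

\emph{(b) The exceptional probabilities.} When $1/q$ is an algebraic integer, Lemma~\ref{lem:cofinite} leaves open whether a die with three or more values can have all large integers as targets.

\emph{(c) Corners.} The proof of Theorem~\ref{thm:rough} finds, in every interval, a jump in some derivative of $W$. We expect that the first derivative already jumps on a dense set. For this one would need to show that competing value polynomials cross transversally.

\end{document}
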